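# Limiting probability densities of the Cayley and Dyson determinants of random quaternion matrices.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum over permutations defines a determinant of a quaternion matrix once the order of the factors in each term is chosen. For independent standard gaussian elements we show that, whatever the choice, this determinant has size $\sqrt{n!}$ up to a factor whose logarithm is bounded in probability. This is false for the real, complex and Dieudonné determinants. The rescaled density of Cayley's determinant converges uniformly to a lognormal mixture of gaussians. That of Dyson's determinant converges in $L^1$ to a different mixture, governed by a $z$-measure of the infinite symmetric group. With one parameter changed, both limits hold in distribution for independent identically distributed elements having the same mean and covariance and all moments finite.

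## 1. Introduction and results.

Let $A$ be an $n\times n$ matrix of quaternions $a_{ij}$, whose $4n^2$ real components are independent gaussian variables with mean zero and variance $1/4$. Thus $\langle|a_{ij}|^2\rangle=1$. A determinant of such a matrix cannot have all the usual properties [2, 3]. Cicuta and Mehta [1] gave up linearity in the rows and found the probability density of the Dieudonné determinant. We ask what the density becomes when linearity, over the real numbers, is the property one keeps.

For the Dieudonné determinant the result of [1] reads
$$\langle(\det A)^{2s}\rangle=2^{-ns}\prod_{j=1}^n\frac{\Gamma(2j+s)}{\Gamma(2j)}.\tag{1.1}$$
The mean square is $n!$, but the logarithm has a variance of order $\log n$, and $\det A/\sqrt{n!}$ tends to zero in probability. Real and complex determinants behave in the same way; see [5] for fine asymptotics.

Multilinear determinants with non-commuting random elements were studied as estimators of the permanent by Chien, Rasmussen and Sinclair [6] and by Moore and Russell [7]. Their bounds on the normalized fourth moment allow any pattern of zero elements and are exponential in $n$. The closest work is that of Koehler and Leung [8]. By a comparison with (1.1) they showed that the row-ordered permanent of $A$, divided by $\sqrt{n!}$, has a density bounded by $O(n^{3/2})$, so that the logarithm of its norm is $O(\log n)$ in probability. Their comparison also holds for Cayley's determinant. We replace $O(\log n)$ by a limit law in both cases, and for Cayley's determinant we replace $O(n^{3/2})$ by the exact limiting constant.

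As in [8], we start from the fact that the determinant is gaussian when all rows but one are fixed. We expand its random variance in cycles, a method borrowed from spin glasses and random graphs [9, 10]. The remainder is controlled by counting loops of indices, as in [7]. The new point is that non-commutativity makes this expansion converge geometrically, up to an error that vanishes for large $n$, for every order of the factors.

By an *ordered sum* we mean any expression
$$D(A)=\sum_{\sigma\in S_n}\pm\,a_{i_1\sigma(i_1)}a_{i_2\sigma(i_2)}\cdots a_{i_n\sigma(i_n)},\tag{1.2}$$
where the sign and the order $i_1,\dots,i_n$ of the rows may depend on $\sigma$ in any way, but not on $A$. Always $\langle|D|^2\rangle=n!$. The order $1,\dots,n$ gives Cayley's determinant $\operatorname{Cdet}A$ if the sign is $\operatorname{sgn}\sigma$, and the row-ordered permanent if it is $+$. Moore's determinant [3], whose factors are arranged along the cycles of $\sigma$, is another ordered sum.

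The alternative to choosing an order is to take the real part of each cycle:
$$\operatorname{Qdet}A=\sum_{\sigma}\operatorname{sgn}\sigma\prod_{\text{cycles }(i_1\dots i_k)\text{ of }\sigma}\operatorname{Re}\,(a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}).\tag{1.3}$$
This is Dyson's determinant [2, 4], familiar for self-dual matrices and applied here to a matrix with no symmetry. Its mean square is $(1/4)_n$, where $(x)_n=x(x+1)\cdots(x+n-1)$.

The example in [1] shows how far these notions are from Dieudonné's. With quaternion units $e_1,e_2,e_3$, the matrix $\begin{pmatrix}1&e_2\\e_1&e_3\end{pmatrix}$ is singular and has Cayley determinant $2e_3$. Its transpose is invertible and has Cayley determinant $0$.

We need one result from representation theory. Thoma's set $\Omega$ consists of the pairs $\omega=(\alpha,\beta)$ of non-increasing non-negative sequences with $\sum(\alpha_i+\beta_i)\le1$. Put $p_1=1$, and $p_k(\omega)=\sum\alpha_i^k+(-1)^{k-1}\sum\beta_i^k$ for $k\ge2$. Let $c(\sigma)$ be the number of cycles of $\sigma$. For each real $z\neq0$ there is a unique probability measure $P_z$ on $\Omega$, the $z$-measure of Kerov, Olshanski and Vershik, such that
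$$\chi_z(\pi):=\frac1{(z^2)_m}\sum_{\sigma\in S_m}z^{c(\sigma)+c(\sigma\pi)}=\int_\Omega p_{k_1}p_{k_2}\cdots\,dP_z\tag{1.4}$$
for every $m$ and every $\pi\in S_m$ with cycle lengths $k_1,k_2,\dots$. See [11] and [12, §§1.7, 3.3, 4.1].

Finally let $\eta_1,\eta_2,\dots$ be independent real gaussian variables with mean zero and variances
$$v_k=\frac{2}{k\,4^k},\qquad v=\sum_{k\ge1}v_k=2\log\frac43 .\tag{1.5}$$
We prove four results. The elements are gaussian in the first three.

**(I) Arbitrary order.** *There are a constant $C$ and a function $\delta(\varepsilon)$, tending to zero with $\varepsilon$, such that for every $n$, every ordered sum $D$ and every quaternion $y$,*
$$\langle|D|^4\rangle\le C\,(n!)^2,\qquad \operatorname{Prob}\big(|D/\sqrt{n!}-y|\le\varepsilon\big)\le\delta(\varepsilon).\tag{1.6}$$
*In particular $\log|D|-\frac12\log n!$ is bounded in probability, uniformly over all ordered sums.*

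**(II) Cayley's determinant.** *As $n\to\infty$, the density of $y=\operatorname{Cdet}A/\sqrt{n!}$ on $\mathbb R^4$ converges, uniformly and in $L^1$, to*
$$p_C(y)=\frac4{\pi^2\sqrt{2\pi v}}\int_{-\infty}^\infty\exp\Big(-2u-2|y|^2e^{-u}-\frac{(u+v/2)^2}{2v}\Big)\,du .\tag{1.7}$$
*The Mellin transform of the limit is*
$$\int|y|^{2s}p_C(y)\,d^4y=2^{-s}\,\Gamma(s+2)\,(4/3)^{s(s-1)},\qquad \operatorname{Re}s>-2 .\tag{1.8}$$
*The maximum of the density tends to $4\pi^{-2}(4/3)^6$, and $\langle|y|^4\rangle\to8/3$. The density of the row-ordered permanent divided by $\sqrt{n!}$ converges to the same limit in $L^1$.*

**(III) Dyson's determinant.** *The density of $y=\operatorname{Qdet}A/\sqrt{(1/4)_n}$ on $\mathbb R$ converges in $L^1$ to $\big\langle(2\pi\mathcal V)^{-1/2}e^{-y^2/(2\mathcal V)}\big\rangle$, where*
$$\mathcal V=\int_\Omega\exp\Big(\sum_{k\ge1}\big[p_k(\omega)\eta_k-\tfrac12v_kp_k(\omega)^2\big]\Big)\,dP(\omega)\tag{1.9}$$
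*and $P=P_{-1/2}$. This variable $\mathcal V$ is not lognormal.*

**(IV) Non-gaussian elements.** *Let the $a_{ij}$ be independent and identically distributed, with all moments finite, and let their four components have mean zero and covariance matrix $I/4$. Then the three rescaled variables of (II) and (III) converge in distribution to the laws defined by (1.7) and (1.9), with $v_1$ replaced by $\langle|a_{11}|^4\rangle-1$ and $v=\sum v_k$ changed accordingly.*

Section 2 contains the basic estimate and the proof of (I). Results (II) and (III) are proved in section 3, and (IV) in section 4. We obtain no limit law for Moore's determinant, and we prove a bound on the density at the origin only for Cayley's determinant. The letter $C$ denotes constants independent of $n$. The standard facts on gaussian polynomials that we use are in [13].

## 2. Gaussian matrices and arbitrary order.

Represent a quaternion $a$ by a complex $2\times2$ matrix $(a^{\mu\nu})$. Then $\operatorname{tr}a=2\operatorname{Re}a$, the conjugate $\bar a$ is the hermitian conjugate, and unit quaternions are unitary. For an element of $A$,
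$$\langle a^{\mu\nu}a^{\mu'\nu'}\rangle=\tfrac12\Theta^{\mu\mu'}\Theta^{\nu\nu'},\qquad
\langle a^{\mu\nu}(\bar a)^{\nu'\mu'}\rangle=\tfrac12\delta^{\mu\mu'}\delta^{\nu\nu'},\qquad
\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{2.1}$$
In particular $\Pi=\langle a\otimes a\rangle$ is a projector of rank one.

We treat together $X=2\operatorname{Re}D/\sqrt{n!}$ and $X=\operatorname{Qdet}A/\sqrt{(1/4)_n}$. Both have the form
$$X=\sum_\sigma f(\sigma)w_\sigma,\qquad w_\sigma=\prod_{\text{cycles }(i_1\dots i_k)\text{ of }\gamma_\sigma}\operatorname{tr}\,(a_{i_1\sigma(i_1)}\cdots a_{i_k\sigma(i_k)}).\tag{2.2}$$
For an ordered sum, $\gamma_\sigma$ is a cycle of length $n$ and $f=\pm1/\sqrt{n!}$. In Dyson's case, $\gamma_\sigma=\sigma$ and $f(\sigma)=(-1)^n(-\frac12)^{c(\sigma)}/\sqrt{(1/4)_n}$. We call the $w_\sigma$ words. They are orthonormal by (2.1), so $\langle X^2\rangle=1$.

The Ewens law with parameter $0<\theta\le1$ gives $\sigma$ the probability $\theta^{c(\sigma)}/(\theta)_n$. Its limit at $\theta=0$ is the uniform law on cycles of length $n$, and $f^2$ is the Ewens law with $\theta=1$ or $1/4$. Prescribing a permutation on all but $j$ rows fixes some number $c$ of complete cycles. It leaves $j$ chains, possibly single points, to be joined. The probability of the prescribed values is therefore
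$$\frac{\theta^c(\theta)_j}{(\theta)_n}\le\frac n{\max(j,1)}\,\frac{j!}{n!}.\tag{2.3}$$

Let $E_i$ be the average over row $i$, and put $V=E_nX^2$. Given the first $n-1$ rows, $X$ is gaussian with mean zero and variance $V$. We decompose
$$V=\sum_mV_m,\qquad V_m=\sum_{|S|=m}V_S,\qquad V_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\;X^2,\tag{2.4}$$
with $S\subset\{1,\dots,n-1\}$. The $V_S$ are orthogonal, $V_0=1$, and $V_m$ is a polynomial of degree at most $2m$. The basic estimate is
$$\langle V_m^2\rangle\le9(m+1)(5/6)^m+d_m,\qquad d_m\ge0,\qquad\sum_md_m\le C/n,\tag{2.5}$$
with an absolute constant $C$. We prove it in three steps.

**Pairings.** The average $\langle V_S^2\rangle$ is a sum over four permutations $\sigma_1,\dots,\sigma_4$, with coefficient $f_1f_2f_3f_4$, where $f_r=f(\sigma_r)$. Each row supplies one element to each of the four words. Outside $S$ these elements are paired as $(12)(34)$. Inside $S$ this pairing is removed by the factor $1-E_i$, and Wick's theorem leaves $(13)(24)$ and $(14)(23)$.

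The three pairings divide the rows into classes $J,K,L$, of sizes $j,k,l$, with $K\cup L=S$ and $n\in J$. Paired elements must lie in the same column.

It follows that $\sigma_r(J)$ does not depend on $r$. Indeed, let $i\in J$ and $\sigma_3(i')=\sigma_1(i)=\sigma_2(i)$. If $i'$ were in $K$ or $L$, then $\sigma_3(i')$ would equal $\sigma_1(i')$ or $\sigma_2(i')$, forcing $i'=i$, a contradiction. The same argument applies to the other two classes. The admissible quadruples are thus exactly
$$\sigma_1=\sigma,\qquad\sigma_2=\sigma\pi_K\pi_L,\qquad\sigma_3=\sigma\pi_J\pi_L,\qquad\sigma_4=\sigma\pi_J\pi_K,\tag{2.6}$$
where $\sigma\in S_n$ and $\pi_J,\pi_K,\pi_L$ are permutations of the three classes.

**Loops.** Let $W$ be the value of one such pairing of the four words. There are $4n$ summed indices $\mu$, one between each two consecutive factors of a trace. By (2.1) each index is joined, by two matrices $\Theta$, to indices of other words. The indices therefore form $N$ closed loops, each of length $\ell\ge2$. Each loop contributes the trace of a unitary $2\times2$ matrix, so that
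$$|W|\le2^{N-2n},\qquad 2n-N=\sum_{\rm loops}(\ell/2-1).$$

Single out the largest class, with a fixed rule for ties, and let $h\le2n/3$ be the number of rows outside it. Let $b$ be the number of rows $i$ outside it with $\gamma_\sigma(i)$ inside it. Then $2b$ indices of the first word lie between a row inside this class and a row outside. Call these indices marked.

A marked index is joined to two different words, so its loop has $\ell\ge3$. Two indices of the first word are never joined, so a loop with $t\ge2$ marked indices has $\ell\ge2t$. Hence every loop with $t$ marked indices has $\ell/2-1\ge t/2$, and
$$|W|\le2^{-b}.\tag{2.7}$$
This bound remains true if fixed unitary matrices are inserted in the loops.

**Summation.** If $T$ is a fixed set of $h\le2n/3$ rows and $\gamma$ is uniform on $S_n$, then
$$\big\langle2^{-|\gamma T\setminus T|}\big\rangle=2^{-h}\sum_{T'\subset T}\operatorname{Prob}(\gamma T'\subset T)\le2^{-h}(1+h/n)^h\le(5/6)^h .$$
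By (2.3), passing to any Ewens law with $0\le\theta\le1$ costs at most a factor $3$.

Averaging over the divisions $J,K,L$ of given sizes is the same as fixing the division and conjugating $\gamma_\sigma$ at random. When $\sigma$ has the law $f^2$, this conjugate has the Ewens law with $\theta=0$ or $1/4$. Averaging over both $\sigma$ and the division, we get
$$\langle2^{-b}\rangle\le3\,(5/6)^h.\tag{2.8}$$

Let $U$ be the sum of $|f_1f_2f_3f_4|\,2^{-b}$ over (2.6) and over all divisions of sizes $j,k,l$, without the condition $n\in J$. To bound $U$ we may permute the words $2,3,4$ so that $J$ is the largest class. For an ordered sum, $U$ is then just the left side of (2.8).

In Dyson's case $b$ is the same for all four words. We use $|f_1f_2f_3f_4|\le\frac12(f_1^2f_3^2+f_2^2f_4^2)$, whose two terms have equal sums under the exchange $(12)(34)$ of the words. By (2.3), $\sum_{\pi_J}f_3^2\le3\,j!/n!$. The sums over $\pi_K,\pi_L$ give $k!\,l!$, and there are $n!/(j!\,k!\,l!)$ divisions. So in both cases $U\le9(5/6)^h$.

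Imposing $n\in J$ multiplies $U$ by $j/n$, because all rows play the same role. For an ordered sum one sees this by rotating the division along $\gamma_\sigma$ at fixed $\sigma$. In Dyson's case one relabels rows and columns simultaneously. The terms with sizes $j,k,l$ thus contribute to $\langle V_{k+l}^2\rangle$ at most
$$9\,\frac jn\,(5/6)^h.\tag{2.9}$$
If $J$ is the largest class then $h=k+l=m$, and these terms give the first part of (2.5). Otherwise $j\le h$, and there are at most $2(h+1)$ triples $(j,k,l)$ for each $h$. These terms add up to $O(1/n)$, which proves (2.5).

**Proof of (I).** By (2.5), $\langle X^4\rangle=3\langle V^2\rangle\le C$. The other three components of $D$ are obtained by inserting a quaternion unit in each word, which does not affect (2.7). This gives the first bound in (1.6).

The probability in (1.6) is at most $\operatorname{Prob}(V\le\varepsilon)+4\varepsilon/\sqrt{2\pi\varepsilon}$. Suppose that $\operatorname{Prob}(V\le\varepsilon)$ does not tend to zero uniformly. For each $n$ there are finitely many ordered sums, and each $V$ is a non-zero polynomial. So there are $\delta_0>0$ and a sequence of ordered sums, with $n\to\infty$ and $\varepsilon_n\to0$, for which $\operatorname{Prob}(V\le\varepsilon_n)\ge\delta_0$.

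Multiply each $V_m$ by the largest number in $[0,1]$ that makes its mean square at most $9(m+1)(5/6)^m$, and call the result $V_m'$. By (2.5), $V-\sum V'_m$ has mean square $O(1/n)$. Take an independent copy $A'$ of $A$ and put
$$A_t=A\cos t+A'\sin t,\qquad F_n(t)=\sum_mV_m'(A_t).$$
For real $t$ the matrix $A_t$ has the law of $A$, and $V_m'(A_t)$ is a trigonometric polynomial of degree at most $2m$. The Parseval identity and the Cauchy–Schwarz inequality give
$$\Big\langle\sup_{|\operatorname{Im}t|\le1/25}|F_n(t)|\Big\rangle\le\sum_m3\,e^{2m/25}\sqrt{(4m+1)(m+1)}\,(5/6)^{m/2}<\infty .$$
By the theorems of Montel and Prokhorov, a subsequence of the $F_n$ converges in law to a random function $F$ analytic in the open strip.

Since $\langle V\rangle=1$ and $\langle V^2\rangle\le C$, we have $\operatorname{Prob}(V\ge\frac12)\ge\delta_1$ for some fixed $\delta_1>0$. By Mehler's formula, the correlation coefficient of a function of $A$ and a function of $A_t$ is at most $|\cos t|$ in absolute value. Hence, for all $t$ in a fixed interval around $\pi/2$,
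$$\operatorname{Prob}\big(V(A)\ge\tfrac12,\ V(A_t)\le\varepsilon_n\big)\ge\delta_0\delta_1-|\cos t|\ge\tfrac12\delta_0\delta_1 .$$
In the limit, $\operatorname{Prob}(F(0)\ge\frac12,\ F(t)=0)\ge\frac12\delta_0\delta_1$ for each such $t$. But when $F(0)\ne0$, the function $F$ has finitely many zeros in the interval. The integral of this probability over $t$ is therefore zero. This contradiction proves (I).

## 3. Large $n$ for the determinants of Cayley and Dyson.

From now on $X$ corresponds to Cayley's determinant, the row-ordered permanent or Dyson's determinant. By (2.5),
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\sum_{m>M}\langle V_m^2\rangle=0,\tag{3.1}$$
so it is enough to study $V_m$ for fixed $m\ge1$.

A product $w_\sigma w_\tau$ contributes to $V_S$ only if $\sigma=\tau$ outside $S$. The restrictions $\phi,\psi$ of $\sigma,\tau$ to $S$ then map $S$ onto the same set $R$ of columns. Write accordingly $V_m=\sum V_{S,R}$. Each contribution depends only on the elements $a_{i\phi(i)},a_{i\psi(i)}$, and has mean zero in each of them separately. So the $V_{S,R}$ are orthogonal.

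In the average over the rows outside $S$, each stretch of such rows is replaced by $\Pi$, and each complete cycle of such rows by $\operatorname{tr}\Pi=1$. The resulting polynomials belong, up to relabelling, to a finite list depending only on $m$. For given $\phi,\psi$ we have $\sum|f(\sigma)f(\tau)|=O(n^{-m})$, by (2.3) and the Cauchy–Schwarz inequality. Thus $\langle V_{S,R}^2\rangle=O(n^{-2m})$, and any $O(n^{2m-1})$ pairs $(S,R)$ can be neglected.

The pair $(\phi,\psi)$ splits into disjoint *circuits* $\mathbf c=(i_1,j_1,\dots,i_k,j_k)$, defined up to rotation, with $\phi(i_r)=\psi(i_{r+1})=j_r$ and indices taken modulo $k$. Their lengths $k$ are the cycle lengths of $\pi=\phi^{-1}\psi$. To a circuit of length one we attach $x_{\mathbf c}=|a_{i_1j_1}|^2-1$. The variable attached to a longer circuit depends on the case.

**Cayley's determinant and the permanent.** We neglect the sets $S$ containing two consecutive rows. We have $w_\sigma w_\tau=\operatorname{tr}\prod_i(a_{i\sigma(i)}\otimes a_{i\tau(i)})$ and $\Pi(a\otimes a')\Pi=\operatorname{Re}(a\bar a')\,\Pi$. The average over the rows outside $S$ is therefore $\prod_{i\in S}\operatorname{Re}(a_{i\phi(i)}\bar a_{i\psi(i)})$. The factors $1-E_i$ turn it into $\prod x_{\mathbf c}$, where
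$$x_{\mathbf c}=\prod_{r=1}^k\operatorname{Re}\,(a_{i_rj_r}\bar a_{i_rj_{r-1}}),\qquad k\ge2.\tag{3.2}$$
The sum of $f(\sigma)f(\tau)$ over the common part of $\sigma$ and $\tau$ is $(n-m)!/n!$, multiplied by $\operatorname{sgn}\pi$ for the determinant.

**Dyson's determinant.** We neglect the pairs with $S\cap R\neq\emptyset$. The common part of $\sigma$ and $\tau$ then consists of complete cycles and of $m$ chains. Each chain leads from a point $j\in R$ to a point $\zeta(j)\in S$ and contains at least one element of $A$.

Reverse and conjugate the traces in $w_\tau$, which does not change them, and use the second formula in (2.1). The average over the chain from $j$ to $i=\zeta(j)$ gives a factor $\frac12$ and forms the two matrix products $a_{\phi^{-1}(j),j}\,\bar a_{\psi^{-1}(j),j}$ and $\bar a_{i\psi(i)}a_{i\phi(i)}$. The total result does not depend on $\zeta$. After applying the factors $1-E_i$ it is again $\prod x_{\mathbf c}$, now with
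$$x_{\mathbf c}=2^{-k}\operatorname{tr}\,(a_{i_1j_1}\bar a_{i_2j_1}a_{i_2j_2}\cdots a_{i_kj_k}\bar a_{i_1j_k}),\qquad k\ge2 .\tag{3.3}$$

Put $z=-\frac12$. If the common part has $c_0$ complete cycles, then $c(\sigma)=c_0+c(\zeta\phi)$ and $c(\tau)=c_0+c(\zeta\phi\pi)$. For fixed $\zeta$, insert the remaining $n-2m$ points one at a time. Each either opens a new cycle, with weight $z^2$, or follows a point already present and not in $S$. The sum of $z^{2c_0}$ is thus $(z^2+m)_{n-2m}$. Summing over $\zeta$ and using (1.4), we find
$$\sum f(\sigma)f(\tau)=\frac{(z^2)_{n-m}}{(z^2)_n}\,\chi_z(\pi)=n^{-m}\big(1+O(1/n)\big)\,\chi_z(\pi).\tag{3.4}$$

**The limit of the variance.** In all three cases we have shown that, up to an error tending to zero in mean square,
$$V_m=\sum_{m_1+2m_2+\dots=m}\ Y_{m_1m_2\dots}\int_\Omega\prod_kp_k^{m_k}\,dP,\qquad
Y_{m_1m_2\dots}=n^{-m}\sum\prod x_{\mathbf c}.\tag{3.5}$$
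The last sum runs over all sets of circuits, with no row or column in common, of which $m_k$ have length $k$. The measure $P$ is the point mass at $\beta_1=1$ for Cayley's determinant, the point mass at $\alpha_1=1$ for the permanent, and $P_{-1/2}$ for Dyson's determinant.

Consider a joint moment of the $Y$'s, and call the rows and columns of a circuit its vertices. A product of variables $x_{\mathbf c}$, of total length $\sum k$, has non-zero mean only if every element of $A$ occurring in it lies on at least two of the circuits. There are then at most $\sum k$ vertices, while the normalizing factor is $n^{-\sum k}$. So only the terms in which every vertex lies on exactly two circuits survive.

In such a term, consecutive elements of a circuit share a vertex and must lie on the same second circuit. The circuits thus coincide in pairs, up to exchange of $\phi$ and $\psi$. The two members of a pair cannot come from the same factor $Y$.

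There are asymptotically $n^{2k}/k$ circuits of length $k$. For $k\ge2$, exchanging $\phi$ and $\psi$ gives a different circuit with the same $x_{\mathbf c}$, and $\langle x_{\mathbf c}^2\rangle=4^{-k}$ in both (3.2) and (3.3). For $k=1$ we have $\langle x_{\mathbf c}^2\rangle=\langle|a_{11}|^4\rangle-1=\frac12$. Each pair of length $k$ therefore has weight $v_k$. This is the rule for the moments of Wick products, so the joint moments of the $Y_{m_1m_2\dots}$ converge to those of
$$\prod_k\frac{:\!\eta_k^{m_k}\!:}{m_k!},\qquad\text{where}\qquad\sum_r\frac{t^r:\!\eta_k^r\!:}{r!}=e^{t\eta_k-t^2v_k/2}.\tag{3.6}$$

In particular the sums over single circuits converge jointly in law to the $\eta_k$. Moreover each $Y$ differs from the polynomial (3.6) in these sums by a quantity whose mean square tends to zero. Hence the $Y$'s converge jointly in law to (3.6).

Since $|p_k|\le1$ and $\sum v_k<\infty$, the limits of (3.5) add up, in mean square, to (1.9). With (3.1) we conclude that
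$$V\to\mathcal V\ \text{ in law},\qquad\langle V^2\rangle\to\langle\mathcal V^2\rangle,\tag{3.7}$$
where $P$ is the measure just specified.

**The densities.** Cayley's determinant and the permanent, divided by $\sqrt{n!}$, have the form $\sum_jc_ja_{nj}$. The quaternions $c_j$ depend only on the first $n-1$ rows, and $\sum|c_j|^2=V$. The density is therefore
$$\frac4{\pi^2}\big\langle V^{-2}e^{-2|y|^2/V}\big\rangle .\tag{3.8}$$
In Dyson's case it is $\langle(2\pi V)^{-1/2}e^{-y^2/(2V)}\rangle$. For $y\ne0$ these are averages of bounded continuous functions of $V$, and they converge by (3.7). The limits are probability densities because $\mathcal V>0$, so Scheffé's lemma gives convergence in $L^1$.

For the two point masses, $p_k=\pm1$, and $\log\mathcal V$ is gaussian with mean $-v/2$ and variance $v$. This gives (1.7) and (1.8), and also $\langle|y|^4\rangle=\frac32\langle V^2\rangle\to\frac83$.

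In Dyson's case, let $\mathcal T$ be the positive operator on $L^2(P)$ with kernel $\exp\sum_kv_kp_k(\omega)p_k(\omega')$. Then
$$\langle\mathcal V^3\rangle=\operatorname{Tr}\mathcal T^3\ge(1,\mathcal T1)^3=\langle\mathcal V^2\rangle^3 .$$
A lognormal variable of mean one would give equality. Equality forces the kernel, and hence $p_2$, to be constant almost everywhere. But (1.4) for $m=2$ and $m=4$ gives $\int p_2\,dP=-4/5$ and $\int p_2^2\,dP=48/65\ne16/25$. This completes the proof of (III).

**The density near the origin.** It remains to prove uniform convergence for Cayley's determinant. The functions of $V$ in (3.8) are bounded by $V^{-2}$, and they form an equicontinuous family away from $V=0$. So it suffices to show that
$$\sup_n\,\langle V^{-5/2}\rangle<\infty .\tag{3.9}$$

We add the rows one at a time. For $1\le m\le n$ define the antisymmetric tensor
$$\Psi_m(j_1,\dots,j_m)=\frac1{\sqrt{n!}}\sum\operatorname{sgn}\sigma\;a_{1\sigma(1)}\cdots a_{n-m,\sigma(n-m)},$$
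summed over the $\sigma$ whose last $m$ values are $j_1,\dots,j_m$. Put $Z_m=\sum|\Psi_m|^2$, so that $Z_n=1$ and $Z_1=V$. For $r$-tuples $\mathbf i,\mathbf i'$ introduce the reduced density matrix
$$\rho_r(\mathbf i,\mathbf i')=Z_m^{-1}\sum_{\mathbf j}\operatorname{Re}\,\overline{\Psi_m(\mathbf i,\mathbf j)}\,\Psi_m(\mathbf i',\mathbf j),\qquad q_m=\operatorname{Tr}\rho_1^2 .$$
We show that $q_m$ controls the effect of the next row, and that $\sum q_m$ is bounded with very high probability.

(a) Let $m\ge2$, and let $G$ be the quaternion matrix defined like $\rho_1$ but without taking the real part. It is positive semi-definite with trace one. Given the first $n-m$ rows, $Z_{m-1}/Z_m$ has the law of $\Sigma=\sum\lambda_i|g_i|^2$. Here the $\lambda_i$ are the eigenvalues of $G$, and the $g_i$ are independent copies of $a_{11}$.

Every positive semi-definite quaternion matrix $Q$ satisfies
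$$Q\le\sum_e\bar e\,Q\,e=4\operatorname{Re}Q,\tag{3.10}$$
where $e$ runs over $1,e_1,e_2,e_3$ and the real part is taken element by element. In particular $\sum\lambda_i^2\le4\operatorname{Re}\operatorname{Tr}G\rho_1=4q_m$.

We also have $\lambda_i\le\frac34$. After fixing $m-2$ indices, it suffices to show that $\operatorname{Re}u^\dagger Mw\le\sqrt{3/4}\,\|M\|$ for $M^T=-M$ and unit vectors $u,w$. Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the euclidean norm and scalar product. The left side equals $(M,\frac12(B-B^T))$, with $B=uw^\dagger$. In terms of the rank one projectors $Q'_{ij}=\bar u_iu_j$ and $Q_{ij}=\bar w_iw_j$, (3.10) gives
$$(B,B^T)=\operatorname{Re}\operatorname{Tr}\,Q'(2\operatorname{Re}Q-Q)\ge-\tfrac12 .$$
Hence $\|\frac12(B-B^T)\|^2\le\frac34$, as required.

The $\lambda_i$ are thus majorized by $(\frac34,\frac14,0,\dots)$. By convexity,
$$\langle\Sigma^{-7/2}\rangle\le\big\langle(\tfrac34|g_1|^2+\tfrac14|g_2|^2)^{-7/2}\big\rangle<\infty .$$
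Now average the inequality $\Sigma^{-3}\le1-3(\Sigma-1)+C(\Sigma-1)^2(1+\Sigma^{-3})$. Use Hölder's inequality and the bound $\langle(\Sigma-1)^{14}\rangle^{1/7}\le C\sum\lambda_i^2$, valid for gaussian quadratic forms. This gives $\langle\Sigma^{-3}\rangle\le e^{C_1q_m}$ with an absolute constant $C_1$. By iteration,
$$\Big\langle Z_m^{-3}\exp\Big(-C_1\sum_{m'>m}q_{m'}\Big)\Big\rangle\le1,\qquad 1\le m\le n.\tag{3.11}$$

(b) Diagonalize $\rho_1$ by a real orthogonal change of basis, and call its eigenvalues $\xi_j$. In this basis $|\Psi_m|^2/Z_m$ is a symmetric probability law on $m$-tuples of distinct indices, with marginal $\xi_j$. So $\xi_j\le1/m$ and $q_m\le1/m$, and (3.11) yields
$$\langle Z_m^{-3}\rangle\le n^{C_1}.\tag{3.12}$$

Under this law, $\bar\xi=(\xi_{j_1}+\dots+\xi_{j_m})/m$ has mean $q_m$, and $\xi_{j_1}\cdots\xi_{j_r}$ has mean $\operatorname{Tr}\rho_r\rho_1^{\otimes r}$. Choosing the $r$ indices successively from a given $m$-tuple, and using $\xi_j\le1/m$, we see that this product averages to at least $(\bar\xi-r/m^2)_+^r$. Therefore
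$$(q_m-r/m^2)_+^r\le\operatorname{Tr}\rho_r\rho_1^{\otimes r}\le\big(\operatorname{Tr}\rho_r^2\big)^{1/2}\big(q_m^r/r!\big)^{1/2}.$$
The first step is Jensen's inequality. The second is the Cauchy–Schwarz inequality on the antisymmetric tensors, which carry $\rho_r$. If $q_m>2r/m^2$, which forces $m>2r$, we obtain
$$q_m^r\le4^r\operatorname{Tr}\rho_r^2/r! .\tag{3.13}$$

(c) Let $2r\le m<n$. Since $\operatorname{Re}\bar aa'=\frac14\sum_e\operatorname{tr}(ea)\operatorname{tr}(ea')$, the quantity $\langle Z_m^2\operatorname{Tr}\rho_r^2\rangle$ is the mean of sixteen sums of the kind treated in section 2, with words formed from the first $n-m$ rows. Of the last $m$ rows, $r$ obey the constraints of the class $K$ and $m-r$ those of the class $J$.

Let $j,k,l,h$ now refer to the first $n-m$ rows. By (2.6), each division admits $n!\,(j+m-r)!\,(k+r)!\,l!$ quadruples. So (2.7) and (2.8) give
$$\langle Z_m^2\operatorname{Tr}\rho_r^2\rangle\le3\sum_{j+k+l=n-m}\frac{(j+1)_{m-r}(k+1)_r}{(n-m+1)_m}\,(5/6)^h .$$
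As $\min(j,k)\le h$ and $m\ge2r$, the numerator is at most $(h+1)_r\,(n-m+1)_{m-r}$. The fraction is then at most $r!\binom{h+r}r(2/n)^r$. There are at most $3(h+1)$ triples for each $h$, and $\sum_h(h+1)\binom{h+r}r(5/6)^h\le C^r$. With (3.13), we find for every $r\ge1$
$$\big\langle Z_m^2\,q_m^r\,\mathbf 1(q_m>2r/m^2)\big\rangle\le(C_2/n)^r,\tag{3.14}$$
where $C_2\ge1$ is an absolute constant. This also holds for $m=n$, where $Z_n=1$ and $q_n=1/n$.

(d) Put
$$\Lambda=11C_1+2,\qquad r_m=\lceil2\Lambda+\sqrt m\,\rceil,\qquad t_m=2r_m/m^2+C_2\,n^{\Lambda/r_m-1}.$$
The sum $\sum_{m=2}^nt_m$ is bounded in $n$, because $n^{\Lambda/r_m}$ is always at most $\sqrt n$, and is at most $e^\Lambda$ when $m\ge\log^2n$. By (3.11), the event that $q_m\le t_m$ for all $m\ge2$ makes a bounded contribution to $\langle V^{-3}\rangle$, and hence to $\langle V^{-5/2}\rangle$.

By (3.14), $\langle Z_m^2\mathbf 1(q_m>t_m)\rangle\le n^{-\Lambda}$. The Cauchy–Schwarz inequality and (3.12) then give $\operatorname{Prob}(q_m>t_m)\le n^{(C_1-\Lambda)/2}$. By Hölder's inequality, the complementary event contributes to $\langle V^{-5/2}\rangle$ at most
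$$n^{5C_1/6}\,\big(n^{1+(C_1-\Lambda)/2}\big)^{1/6}=1 .$$
This proves (3.9). The density (3.8) is largest at $y=0$, where it tends to $4\pi^{-2}\langle\mathcal V^{-2}\rangle=4\pi^{-2}(4/3)^6$. The proof of (II) is complete.

## 4. Large $n$ for non-gaussian matrices.

Let the elements be as in (IV), so that (2.1) still holds, and define $V$ and $V_m$ as before. The derivation of (3.7) from (3.1) used only independence, the relations (2.1) and the finiteness of the moments. In it $v_1$ appeared as $\langle|a_{11}|^4\rangle-1$. We must therefore establish (3.1) again, and show that the last row acts as a gaussian one.

In $\langle V_S^2\rangle$ there is now a fourth class $H\subset S$, of size $t$. In a row of $H$ all four permutations choose the same element, and the pairing is replaced by the fourth cumulant of that element. The quadruples are still given by (2.6), with the rows of $H$ left fixed by $\pi_J,\pi_K,\pi_L$.

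The cumulant is a fixed tensor with eight indices. Unitary matrices span all $2\times2$ matrices, so this tensor is a finite linear combination of products of four unitary matrices, arranged according to any one of the three pairings. We choose the pairing of the largest of the classes $J,K,L$, and count the rows of $H$ with that class in defining $b$. The loop argument then gives $|W|\le\kappa^t2^{-b}$, where $\kappa$ depends only on the law of the elements.

Put $h=j+k+l-\max(j,k,l)$. Equation (2.8) is unchanged. The number of divisions is now $n!/(j!\,k!\,l!\,t!)$. The factor $3$ in the bound on $\sum_{\pi_J}f_3^2$ becomes $3+t$, because $n\le3\max(j,k,l)+t$. Hence
$$U\le3(3+t)\,\frac{\kappa^t}{t!}\,(5/6)^h.\tag{4.1}$$
The condition $n\in J$ again supplies a factor $j/n$. If $J$ is the largest of the three classes then $m=h+t$, and the bounds (4.1) form a convergent series independent of $n$. The other terms add up to $O(1/n)$. This proves (3.1), and with it (3.7).

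Now write $X=\sum_i\operatorname{tr}(c_ia_{ni})$, with $c_i$ depending only on the first $n-1$ rows, so that $V=\sum|c_i|^2$. We have $|c_i|^4\le\sum_e[\operatorname{tr}(c_ie)]^4$. The quantity $\sum_i\langle[\operatorname{tr}(c_ie)]^4\rangle$ is a sum of the type just estimated, in which row $n$ belongs to $H$ and carries the tensor $e^{\otimes4}$. After enlarging $\kappa$, the bound (4.1) applies, now with the factor $t/n$. Thus
$$\sum_i\langle|c_i|^4\rangle=O(1/n),$$
and $\max|c_i|\to0$ in probability.

For any fixed quaternion $u$, expanding the characteristic functions of the elements of the last row gives
$$E_n\exp\Big(\mathrm i\sum_j\operatorname{tr}(u\,c_ja_{nj})\Big)-e^{-|u|^2V/2}\to0\quad\text{in probability},\tag{4.2}$$
since $\sum|c_j|^3\le V\max|c_j|\to0$ in probability. Both terms in (4.2) are bounded. By (3.7), the average of the first therefore tends to $\langle e^{-|u|^2\mathcal V/2}\rangle$. Real $u$ gives the characteristic function of Dyson's determinant, and general $u$ gives those of Cayley's determinant and the permanent. This proves (IV).
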